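# Function Approximation Does Not Scale the Survival Instinct

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Misra, Kolobov and Cheng showed that offline reinforcement learning (RL) is doubly robust: it finds a good policy when the reward labels are correct, and also when they are wrong but the data has a positive bias. They verify this for tabular algorithms, while their experiments use function approximation. We determine how much function approximation can help. In a linear MDP with $S$ states, neither learning from correct rewards nor imitating an expert needs a dataset that grows with $S$. We prove that learning from positive data bias takes $\Theta(CLS/(\alpha\log S))$ episodes. Here $\alpha$ is the accuracy, $C$ is the concentrability coefficient, and $L$ is the slope in the definition of positive bias. The lower bound holds for every algorithm, already with three features, three actions and three steps. Below order $S/\log S$ episodes, the largest fraction of the optimal return that can be guaranteed is $1/C$, which the logged episodes already earn. Finally, we separate the two forms of length bias proposed by Li et al. The form stated for policies is subject to our lower bound, whereas the form stated for trajectories can be exploited with $\mathrm{polylog}(S)$ episodes.

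## 1 Introduction

Offline RL agents often perform well after their rewards have been replaced by zeros or noise. Li et al. [1] explain this by a *survival instinct*: pessimism drives the agent to remain in the support of the data. If the policies that remain there are good, a property they call *positive data bias*, then the reward labels hardly matter. This gives two routes to a good policy, correct rewards and biased data, and suggests using the second when rewards are hard to obtain.

The main theorem of [1] allows any state space. Its statistical error, however, is bounded only for tabular algorithms [1, Appendix F], and those bounds need more samples than there are states. It is natural to expect that good features would replace the number of states by the feature dimension. In linear MDPs this happens for offline RL with correct rewards [2, 3]. It also happens for imitation learning, even when the features cannot represent the expert [4].

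We show that it does not happen for positive data bias. *Even with an exact three-dimensional linear representation of the dynamics and the true reward, every algorithm needs order $S/\log S$ episodes.* A matching algorithm shows that this is the correct order.

| What is known about the data | Episodes needed, as a function of $S$ |
|---|---|
| Rewards are correct | $O(1)$ [2, 3] |
| An expert collected it | $O(1)$ [4] |
| It has a positive bias | $\Theta(S/\log S)$ (Theorem 1) |
| Policies that survive are good | $\Theta(S/\log S)$ (Theorems 2 and 3) |
| Every full-length episode is good | at most $\mathrm{polylog}(S)$ (Theorem 4) |

The last two rows are the two formalizations of *length bias* in [1]. Their separation matters when designing data collection: only the second lets the learner generalize across states in the worst case.

Other lower bounds that grow with $S$ are known for offline RL and imitation learning [5, 6, 7]. They use representations weaker than a linear MDP, in which those tasks are easy. Appendix B discusses this work and the techniques we borrow from support size estimation.

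## 2 Background

**Notation.** We use the finite-horizon setting of [1, Appendix E]. There are $A$ actions and at most $S$ states, divided into layers $\mathcal S_1,\dots,\mathcal S_H$. We write $z=(s,a)$ for a state-action pair. Layer $0$ consists of a dummy pair $z_0$, and $P(\cdot|z_0)$ is the initial distribution.

Let $d^\pi(z)$ be the probability that policy $\pi$ visits $z$, and let $V_f^\pi$ be its expected sum of $f$ over steps $1,\dots,H$. The true reward is $r\ge0$. We write $V^*=\max_\pi V_r^\pi$ and call $V^*-V_r^\pi$ the *regret* of $\pi$. We abbreviate $f(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}f(s,a)$. Unmarked norms are Euclidean and logarithms are natural.

**Data.** The learner receives $N$ independent episodes from an unknown Markov logger $b$. At state $s$, the logger takes action $a$ with probability $b(a|s)$, and with the remaining probability it stops the episode. An episode records its actions and states, including the state where it was stopped. Its steps are labeled with a possibly wrong reward $\tilde r$.

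Let $\mu(z)$ be the probability that an episode records $z$, with $\mu(z_0)=1$, and let $c(z)=\mathbb 1[\mu(z)=0]$. Following [1], let $\pi^\dagger$ maximize $V_{\tilde r}^\pi$ subject to $V_c^\pi=0$, and define
$$\Pi^\dagger(\delta)=\{\pi: V_{\tilde r}^{\pi^\dagger}-V_{\tilde r}^\pi\le\delta,\ V_c^\pi\le\delta\}.$$

**Assumption 1 (Linear MDP [8]).** The learner knows features $\phi(z)\in\mathbb R^d$ with $\|\phi(z)\|\le1$. Between consecutive layers, $P(s'|z)=\langle\phi(z),\psi(s')\rangle$ for an unknown $\psi$. For every function $g$ on one layer, $\Psi g:=\sum_s\psi(s)g(s)$ satisfies $\|\Psi g\|\le\sqrt d\,\|g\|_\infty$. Both $r$ and $\tilde r$ are *linear*: they take values in $[-1,1]$ and have the form $\langle\phi,\theta_h\rangle$ on layer $h$, with $\|\theta_h\|\le\sqrt d$.

**Assumption 2 (Concentrability).** Some choice of $\pi^\dagger$ satisfies $d^{\pi^\dagger}\le C\mu$.

The next definition is [1, Definition 2], with the constant in its $O(\delta)$ term made explicit.

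**Definition 1 (Positive data bias).** For $\epsilon\ge0$ and $L\ge1$, the data is *$(\epsilon,L)$-positively biased* if, for all $\delta\ge0$, every $\pi\in\Pi^\dagger(\delta)$ has regret at most $\epsilon+L\delta$.

We also consider two sufficient conditions from [1].

- *Policy length bias* [1, Proposition 3]: every $\pi$ has regret at most $\epsilon+LV_c^\pi$. This implies Definition 1 for every $\tilde r$.
- *Trajectory length bias* [1, Proposition 5]: every episode of length $H$ that the logger can produce has true return at least $V^*-\epsilon$.

Throughout, $\tilde O(\cdot)$ hides a fixed polynomial in $d,H,C$ and $\log(SAN)$.

## 3 Why Good Features Cannot Replace the Right Reward

Our main result is the following.

**Theorem 1.** Fix $d,H,A\ge3$, $C\ge5$, $L\ge1$ and $0<\alpha<10^{-5}$. Consider the instances that satisfy Assumptions 1 and 2 and are $(0,L)$-positively biased. Let $N^*$ be the least $N$ for which some algorithm has expected regret at most $\alpha$ on all of them. For all sufficiently large $S$,
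$$10^{-6}\,\frac{CLS}{\alpha\log S}\ \le\ N^*\ \le\ 200\,\frac{CLS}{\alpha\log S}.$$

The constants do not depend on $d$, $H$ or $A$. We explain the two bounds below and prove them in Appendix C.

### 3.1 Intuition

Suppose the first action chooses one of two branches, and each branch leads to a uniformly random state among many. There the agent can *walk* or *fall*, and a fall stops the episode. In the good branch, the logger tosses a fair coin at every state. In the bad branch, it always walks at a random half of the states and always falls at the rest. The true reward is $1$ for choosing the good branch, and all labels are zero.

Only the good branch contains a policy that stays in the support. The data therefore has policy length bias with $\epsilon=0$ and $L=2$, and the concentrability coefficient is $4$. Yet the branches look identical until some state is visited twice, which takes order $\sqrt S$ episodes. Features reveal how often the logger walks on average. Survival depends on whether it *ever* walks at each state.

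### 3.2 The Lower Bound

A more careful logger makes repeated visits uninformative too.

**Theorem 2.** The instances below have $H=3$, $\tilde r\equiv0$ and policy length bias with parameters $(0,L)$. They satisfy Assumptions 1 and 2, and $\pi^\dagger$ is optimal for $r$.

(a) There is a universal $S_0$ such that, for all $S\ge S_0$, $C\ge5$, $L\ge1$, $N\ge1$ and every algorithm, some instance with $d=A=3$ has
$$\mathbb E\big[V^*-V_r^{\hat\pi}\big]\ge10^{-5}\min\Big\{1,\frac{CLS}{N\log S}\Big\}.$$

(b) For all $C>1$ and $\eta>0$ there are $d,A,L,S_0$ with the following property. For $S\ge S_0$, $N\le S/(1000\log S)$ and every algorithm, some instance has $V^*=1$ and $\mathbb E V_r^{\hat\pi}\le 1/C+\eta$.

**Proof Sketch.** We draw the frequency of walking at each state from one of two distributions. One is bounded away from zero, and the other is zero with constant probability. Their first $\Theta(\log S)$ moments agree, so the visit counts in good and bad branches have almost the same law.

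The stopping rule in these instances is deterministic and visible in the features. In part (b), every pair in the support has probability $\Omega(1/S)$, so the difficulty does not come from extremely rare actions.

### 3.3 A Matching Upper Bound

**Theorem 3.** Under Assumptions 1 and 2 and $(\epsilon,L)$-positive bias, an algorithm that knows $C$ achieves
$$\mathbb E\big[V^*-V_r^{\hat\pi}\big]\le\epsilon+\frac{120\,CLS}{N\log N}+L\cdot\tilde O(N^{-1/30}).$$

This cannot be proved by showing that $\hat\pi$ stays in the support, as is done in [1]. Take $H=1$, a uniform initial state, and two actions with the same feature. Let the logger use one randomly chosen action at each state. Averaged over this choice, every algorithm has $\mathbb EV_c^{\hat\pi}\ge(1-N/S)/2$, which tends to $1/2$ at the sample size of Theorem 1.

**Proof Sketch.** It suffices that $\hat\pi$ have nearly the same expected features as *some* policy in $\Pi^\dagger(\delta)$. By duality, this can be certified by averages, over states, of indicators that a set of actions has zero probability under $\mu$. We estimate these averages with a bias that has a known sign and is of order $CS/(N\log N)$ under $\pi^\dagger$.

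### 3.4 What Few Episodes Can Achieve

**Theorem 4.** Under Assumptions 1 and 2, each of the following is achieved by an algorithm that knows $C$.

(a) For any labels, $\mathbb EV_r^{\hat\pi}\ge\sum_z\mu(z)r(z)-\tilde O(N^{-1/30})\ge V_r^{\pi^\dagger}/C-\tilde O(N^{-1/30})$.

(b) For any labels, under trajectory length bias, the expected regret is at most $\epsilon+\tilde O(N^{-1/30})$.

Part (a) is imitation by feature matching, in the spirit of [4, 9]. When $\epsilon=0$, the policy $\pi^\dagger$ is optimal, so part (a) guarantees a $1/C$ fraction of $V^*$ after $\mathrm{polylog}(S)$ episodes. By Theorem 2(b), no better fraction can be guaranteed even with $S/(1000\log S)$ episodes. Throughout this range, positive data bias adds nothing to imitation in the worst case.

Part (b) holds because the worst return of a full-length continuation is a simple function of the features: its superlevel sets are cut out by subspaces.

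## 4 Concluding Remarks

The two routes in the double robustness of [1] have very different costs under function approximation. Correct rewards let the learner generalize across states. Positive bias is a property of the exact support, which the features need not describe, and exploiting it takes nearly one episode per state. A theory of the survival instinct for large state spaces therefore needs an assumption beyond a good representation. Trajectory length bias is one that suffices.

## A Limitations

Theorem 1 is sharp as $S$ grows with the other parameters fixed. We have not optimized the constants or the exponent $1/30$. Our algorithms use $C$, and we do not claim that they are computationally efficient. We treat finite horizons and Markov loggers only.

The lower bound is a worst-case statement. It does not contradict the theorem of [1], in which $N$ grows for a fixed MDP, or the experiments of [1], whose loggers may have additional structure.

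## B Related Work

**Offline RL with wrong rewards.** The closest work is [1], from which we take the problem and all three bias conditions. We know of no earlier lower bound for exploiting positive bias under function approximation, and no earlier upper bound sublinear in $S$. Offline constrained RL with function approximation [17] is given its costs. Here the cost $c$ is unobserved and is defined by the data distribution.

**Lower bounds that grow with the state space.** Foster et al. [5] assume realizability without completeness. Liu et al. [6] assume $Q^*$-realizability and completeness under partial coverage, and obtain bounds up to order $\sqrt S$. Viano et al. [7] study imitation when only the expert's value function is realizable. Hiding a random subset of states, as in Section 3.1, is an idea used in [5, 6].

**Support size.** The scale $S/\log S$ comes from support size estimation [10, 11]. Our lower bound uses the moment-matching and Poissonization method of Wu and Yang [11], and Lemma 1 is an explicit variant of their priors. Lemma 5 plays the role of the Chebyshev estimators in [11, 12, 13]; Wang [13] tests support size $n$ with $O(n/(\varepsilon\log n))$ samples. Treating frequent and rare symbols separately is standard [14]. The new steps are the embedding into a positively biased linear MDP and the duality that turns support statistics into a good policy.

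**Feature expectations.** Matching features, and maximizing the worst case over plausible rewards, come from apprenticeship learning [9, 15]. Gabbianelli et al. [16] optimize over feature expectations in offline linear MDPs.

## C Technical Details of Section 3

### C.1 Two Distributions with Matching Moments

**Lemma 1.** For every integer $k\ge1$ there are random variables $U\in[1,8k^2]$ and $U'\in\{0\}\cup[1,8k^2]$ with a common mean $\bar u\in[1,2]$ and $\Pr(U'=0)\ge1/5$. For $0<\beta\le1/(100k)$, the Poisson mixtures $\mathrm{Poi}(\beta U)$ and $\mathrm{Poi}(\beta U')$ are within $2^{-k}$ in total variation.

*Proof.* For $j=0,\dots,k$, let $x_j=2+6k^2\sin^2(j\pi/2k)$. These points increase and satisfy $2+6j^2\le x_j\le8k^2$. Let $\sigma_j=(-1)^j$, halved for $j\in\{0,k\}$. For $0\le\ell<k$,
$$\sum_{j=0}^k\sigma_j\cos(\ell j\pi/k)=\tfrac12\sum_{j=0}^{2k-1}e^{i\pi j(k+\ell)/k}=0.$$
Since $x_j$ is affine in $\cos(j\pi/k)$, we get $\sum_j\sigma_jq(x_j)=0$ for every polynomial $q$ of degree below $k$.

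Given a polynomial $p$ of degree at most $k+1$, apply this to $q(x)=\frac{p(x)-(1-x)p(0)-xp(1)}{x(x-1)}$. We obtain
$$a_0\,p(0)+\sum_{j\text{ even}}\frac{|\sigma_j|\,p(x_j)}{x_j(x_j-1)}=a_1\,p(1)+\sum_{j\text{ odd}}\frac{|\sigma_j|\,p(x_j)}{x_j(x_j-1)},$$
where $a_0=\sum_j\sigma_j/x_j$ and $a_1=\sum_j\sigma_j/(x_j-1)$. In both of these sums, the terms with $j\ge1$ alternate in sign and decrease in size. Hence $a_0\in[\frac18,\frac14]$ and $a_1\in[\frac12-\frac17,\frac12]$.

The two sides thus define positive measures with equal moments of orders $0,\dots,k+1$. From the left side, their common mass is at least $\frac18+\frac14=\frac38$. From the right side, it is at most $\frac12+\sum_{j\ge1}(36j^4)^{-1}<\frac58$. From the left side, their first moment is at most $\frac12+\sum_{i\ge1}(24i^2)^{-1}<\frac34$. Normalize the left measure to get $U'$ and the right measure to get $U$. The claims on the mean and on $\Pr(U'=0)$ follow.

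Finally, $e^{-y}y^n/n!=\sum_{\ell\ge n}(-1)^{\ell-n}\binom\ell n y^\ell/\ell!$. Take expectations at $y=\beta U$ and $y=\beta U'$, and sum the absolute differences over $n$. The result is at most
$$\sum_{\ell>k}\frac{(16\beta k^2)^\ell}{\ell!}\le\sum_{\ell>k}\Big(\frac{0.16\,ek}{\ell}\Big)^\ell\le2^{-k}.\qquad\square$$

### C.2 Proof of Theorem 2

The construction has integer parameters $m>m'\ge1$, a number $\kappa\in(0,1]$, and weights $w_0,w_1\ge0$. Let $n=\lfloor(S-5)/m\rfloor$, $k=\lceil2\log_2S\rceil$ and $0<\beta\le1/(100k)$. Below, $o(1)$ refers to $S\to\infty$ with $m$ fixed.

**States and features.** The actions are $0,\dots,m$. The features are basis vectors $e_0,\dots,e_m$, so $d=A=m+1$.

- Layer 1 is a single root, where action $a$ has feature $e_a$.
- Layer 2 contains states $(j,i)$ for $j\in[m]$ and $i\in[n]$, a hub, and a dead state.
- Layer 3 contains an alive state, with feature $e_1$, and a dead state, with feature $e_0$.

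At the hub and at each $(j,i)$, action $1$ (*walk*) has feature $e_1$ and leads to the alive state. All other pairs in layer 2 have feature $e_0$ and lead to the dead state. We call action $0$ in layer 2 *fall*. The logger stops exactly at dead states and takes action $1$ at the alive state. Assumption 1 holds for any transitions out of the root and any reward in $[0,1]$ paid at the root.

**A random instance.** Choose a uniformly random set $J\subset[m]$ of $m'$ good branches. Independently draw $U_{ji}$ from the law of $U$ if $j\in J$, and from the law of $U'$ otherwise. Give the possible episodes the following weights.

| Episode | Weight |
|---|---|
| action $j$, state $(j,i)$, walk | $\beta U_{ji}$ |
| action $j$, state $(j,i)$, fall | $\beta\kappa$ |
| action $j$, hub, walk | $w_1$ |
| action $0$, dead | $w_0$ |

Let $I_j=w_1+\beta\sum_i(U_{ji}+\kappa)$ and $W=w_0+\sum_jI_j$. Action $0$ at the root leads to the dead state. For $j\ge1$, set
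$$P((j,i)|\text{root},j)=\frac{\beta(U_{ji}+\kappa)}{I_j},\qquad P(\text{hub}|\text{root},j)=\frac{w_1}{I_j}.$$
At the root, the logger takes action $j$ with probability $I_j/W$, and otherwise action $0$. At $(j,i)$ it walks with probability $U_{ji}/(U_{ji}+\kappa)$, and otherwise falls. At the hub it walks. Each episode then has probability equal to its weight divided by $W$.

Define
$$\bar I=w_1+\beta n(\bar u+\kappa),\qquad q=\frac{\beta\kappa n}{6\bar I},\qquad\Delta=\min\{1,Lq\}.$$
The true reward is $\Delta$ for taking an action in $J$ at the root, and zero elsewhere. Thus $V^*=\Delta$.

Call the instance *typical* if $|\sum_iU_{ji}-n\bar u|\le n^{3/4}$ for every $j$, and every bad branch has at least $n/5-n^{3/4}$ indices with $U_{ji}=0$. Since $\mathrm{Var}(U_{ji})\le16k^2$, Chebyshev's inequality shows that the instance is typical with probability $1-o(1)$. In that case $|I_j/\bar I-1|\le n^{-1/4}$ for all $j$.

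**Length bias.** In a typical instance with $S$ large, each bad branch reaches a state with $U_{ji}=0$ with probability at least $q$. At such a state, the only supported action is to fall, and no action is supported at the dead state that follows. Action $0$ at the root also leads to a dead state.

Suppose a policy chooses an action outside $J$ with probability $p$. Then $V_c^\pi\ge pq$, and its regret is $p\Delta\le LV_c^\pi$.

**Concentrability.** Let $I_J=\sum_{j\in J}I_j$. Let $\pi^\dagger$ choose $j\in J$ with probability $I_j/I_J$ and take action $1$ afterwards. This policy is optimal for $r$. Since $U_{ji}\ge1$ in good branches, the probability of each of its trajectories is at most
$$(1+\kappa)\,W/I_J\tag{1}$$
times the probability under the logger. So (1) bounds $d^{\pi^\dagger}/\mu$. In particular $V_c^{\pi^\dagger}=0$, and $\pi^\dagger$ solves the constrained problem for $\tilde r\equiv0$.

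**Indistinguishability.** Suppose that typical instances have $W\ge2N$ and $W\to\infty$. Draw an independent Poisson number of copies of each episode, with mean equal to its weight. Shuffle them and run the algorithm on the first $N$; if there are too few, output a fixed policy. Given the instance, this reproduces the real experiment unless $\mathrm{Poi}(W)<N$. For a typical instance, that event has probability at most $4/W$.

Now condition on $J$ and average over the $U_{ji}$. The counts are independent, and only the $mn$ walk counts have laws that depend on $J$. By Lemma 1, their joint law is within $mn2^{-k}\le1/S$ of the law in which every $U_{ji}$ is distributed as $U$. That law, the features and the labels do not depend on $J$.

The output therefore chooses an action in $J$ with probability at most $m'/m+1/S$, averaged over instances. Consequently, in the real experiment, some typical instance satisfies
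$$\mathbb EV_r^{\hat\pi}\le\big(m'/m+o(1)\big)\Delta.\tag{2}$$

**Part (a).** We may assume $N\ge S/\log S$. Indeed, an algorithm can discard episodes, and the claimed bound is the same for all $N\le\lceil S/\log S\rceil$.

Take $m=2$, $m'=1$, $\kappa=1$ and
$$\beta=\min\Big\{\frac1{100k},\frac{7N}{3Cn}\Big\},\qquad w_1=\frac{7N}C-\beta n(\bar u+1),\qquad w_0=3N-\frac{14N}C.$$
Both weights are nonnegative, because $\bar u\le2$ and $C\ge5$. We have $\bar I=7N/C$, and typical instances have $W=(3+o(1))N$. Hence (1) equals $(6/7+o(1))C\le C$.

For large $S$, we have $n\ge S/3$ and $k\le3\log S$, so
$$q=\min\Big\{\frac{Cn}{4200\,kN},\frac1{18}\Big\}\ge\min\Big\{\frac{CS}{4\cdot10^4\,N\log S},\frac1{18}\Big\}.$$
By (2), the expected regret is at least $0.4\min\{1,Lq\}$, which gives the claim. Every $o(1)$ term is uniform in $C$, $L$ and $N$.

**Part (b).** Choose $m'<m$ with $1/C<m'/m<1/C+\eta/2$. Choose $\kappa\in(0,1]$ with $(1+\kappa)m/m'<C$. Take $w_0=w_1=0$, $\beta=1/(100k)$ and $L=18/\kappa$.

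Then $q\ge\kappa/18$, so $\Delta=1$. For large $S$, the ratio (1) is at most $C$, and $W\ge S/(400\log S)\ge2N$. The claim follows from (2). Also, every supported pair has $\mu(z)\ge\beta\kappa/W\ge\kappa/(4S)$. $\square$

### C.3 Tracking Expected Features

This subsection provides the tools shared by Theorems 3 and 4. Set $\tau=N^{-1/30}$ and $\lambda=N^{-1/4}$.

Returns lie in $[0,H]$, so by enlarging the polynomial in $\tilde O$ we may assume that $N$ exceeds any fixed polynomial in $d,H,C,\log(SAN)$. "With high probability" means with probability $1-\tilde O(1/N)$. Failures of such events contribute $\tilde O(1/N)$ to the expected regret.

Let $v_h^\pi=\mathbb E_\pi\phi(z_h)$. For a function $g$ on layer $h+1$, write $P_vg=\langle v,\Psi g\rangle$, so that $\mathbb E_\pi g(s_{h+1})=P_{v_h^\pi}g$. We apply $P_v$ to vector-valued functions coordinatewise. Define
$$\|u\|_h=\sup\big\{|\langle u,\theta\rangle|:\ \|\theta\|\le\sqrt d,\ |\langle\phi,\theta\rangle|\le1\text{ on layer }h\big\}.$$
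Assumption 1 gives
$$\|u\|\le\|u\|_h\le\sqrt d\,\|u\|,\qquad|P_vg-P_{v'}g|\le\|g\|_\infty\|v-v'\|_h.\tag{3}$$

**Lemma 2.** If $v_0=\phi(z_0)$ and $\|v_h-P_{v_{h-1}}\phi(\cdot,\pi)\|\le\xi$ for all $h\ge1$, then $\|v_h-v_h^\pi\|_h\le h\sqrt d\,\xi$.

*Proof.* Take $\theta$ as in the definition of $\|\cdot\|_h$, and apply (3) to $g=\langle\phi(\cdot,\pi),\theta\rangle$. This gives $\|v_h-v_h^\pi\|_h\le\sqrt d\,\xi+\|v_{h-1}-v_{h-1}^\pi\|_{h-1}$. $\square$

Call the last $\lfloor N/2\rfloor$ episodes the *regression batch*. Let $\hat{\mathbb E}$ average over this batch, and let $\mathbb E_b$ be the expectation over a fresh episode. Put $x_h=\phi(z_h)$ if step $h$ is recorded, and $x_h=0$ otherwise. Define
$$\Lambda_h=\hat{\mathbb E}[x_hx_h^\top]+\lambda I,\qquad\mathcal V_h=\{v:v^\top\Lambda_h^{-1}v\le C\},\qquad\hat P_vg=v^\top\Lambda_h^{-1}\hat{\mathbb E}[x_h\,g(s_{h+1})].$$

**Lemma 3.** With high probability, $v_h^\pi\in\mathcal V_h$ for all $h$ and all $\pi$ with $d^\pi\le C\mu$. Moreover, fix $\exp(\tilde O(1))$ pairs $(g,g')$ of functions on layer $h+1$, independently of the regression batch. Suppose that they are bounded by $2/\tau$ and satisfy
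$$\|\mathbb E_b[x_h(g-g')(s_{h+1})]\|=\tilde O(N^{-1/4}/\tau).$$
Then with high probability, $|\hat P_vg-P_vg'|\le\tau^2$ for all these pairs and all $v\in\mathcal V_h$.

*Proof.* Let $\Sigma_h=\mathbb E_b[x_hx_h^\top]$. By Hoeffding's inequality, $\|\hat{\mathbb E}[x_hx_h^\top]-\Sigma_h\|_{\rm op}=\tilde O(N^{-1/2})\le\lambda$. Hence $\Sigma_h\preceq\Lambda_h\preceq\Sigma_h+2\lambda I$. If $d^\pi\le C\mu$, then for every $y$,
$$\langle v_h^\pi,y\rangle^2\le\mathbb E_\pi\langle\phi(z_h),y\rangle^2\le C\,y^\top\Lambda_hy.$$
Taking $y=\Lambda_h^{-1}v_h^\pi$ proves the first claim.

For the second claim, $\mathbb E_b[x_hg']=\Sigma_h\Psi g'$, so
$$\hat P_vg-P_vg'=(\Lambda_h^{-1}v)^\top\Big((\hat{\mathbb E}-\mathbb E_b)[x_hg]+\mathbb E_b[x_h(g-g')]+(\Sigma_h-\Lambda_h)\Psi g'\Big).$$
Each of the three vectors has norm $\tilde O(N^{-1/4}/\tau)$; for the first, use Hoeffding's inequality and a union bound. Also $\|\Lambda_h^{-1}v\|\le\sqrt{C/\lambda}$. The error is therefore $\tilde O(N^{-1/8}/\tau)=\tilde O(\tau^2N^{-1/40})\le\tau^2$. $\square$

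A *greedy rule* takes, at each state, the first action maximizing $\langle w,\phi(s,a)\rangle$, for a fixed $w\in\mathbb R^d$. It is determined by the signs of at most $SA^2$ linear forms in $w$, so there are $\exp(\tilde O(1))$ greedy rules.

Call $(\pi,v)$ a *tracked pair* if $\pi$ uses a mixture of greedy rules in each layer, $v_0=\phi(z_0)$, and for $h=1,\dots,H$,
$$v_h\in\mathcal V_h,\qquad\|v_h-\hat P_{v_{h-1}}\phi(\cdot,\pi)\|_\infty\le\tau^2.$$
Note that $v_0\in\mathcal V_0$ always holds.

**Lemma 4.** With high probability, both of the following hold.

(i) Every tracked pair satisfies $\|v_h-v_h^\pi\|_h\le2dH\tau^2$ for all $h$.

(ii) For every $\pi^\circ$ with $d^{\pi^\circ}\le C\mu$, some tracked pair has $v=v^{\pi^\circ}$.

*Proof.* Apply Lemma 3 with $g=g'$ ranging over the coordinates of $\phi(\cdot,\pi)$ for greedy rules $\pi$. Its conclusion extends to mixtures by linearity. Lemma 2 with $\xi=2\sqrt d\,\tau^2$ gives (i).

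For (ii), fix a distribution $p$ on a layer. The attainable expected features form the polytope $\sum_sp(s)\,\mathrm{conv}\{\phi(s,a)\}_a$. Every linear functional on this polytope is maximized by a greedy rule, so mixtures of greedy rules attain all of it. The law of $s_h$ depends only on the expected features in layer $h-1$. By induction on $h$, some policy $\pi$ built from such mixtures has $v^\pi=v^{\pi^\circ}$. By Lemma 3, $(\pi,v^{\pi^\circ})$ is tracked. $\square$

### C.4 Proof of Theorem 3

We first give an estimator of the indicator $\mathbb 1[y=0]$ whose bias is nonnegative.

**Lemma 5.** For $T>0$, let $u(k)=2(-4T)^k\,k!/(2k+2)!$. Then $u(0)=1$ and $|u(k)|\le e^T$. For $X\sim\mathrm{Poi}(y)$ with $y>0$,
$$\mathbb Eu(X)=e^{-y}\,\frac{\sin^2\sqrt{Ty}}{Ty}\in\Big[0,\ \min\Big\{1,\frac1{Ty}\Big\}\Big].$$

*Proof.* Since $(2k+1)\binom{2k}k\ge4^k$, we have $|u(k)|\le T^k/k!\le e^T$. The expectation follows from $\sum_{k\ge0}2(-x^2)^k/(2k+2)!=2(1-\cos x)/x^2$ at $x=2\sqrt{Ty}$. $\square$

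**The algorithm.** Set $T=\log(1/\tau)=(\log N)/30$. Call a state *heavy* if it appears in the first $K=\lceil\sqrt N\rceil$ episodes, and *light* otherwise.

Use the next $\mathrm{Poi}(N/4)$ episodes as a *counting batch*. With high probability it does not overlap the regression batch, so we analyze the batches as independent. For a set $B$ of actions, let $n(s,B)$ count its visits to $\{s\}\times B$. This count is Poisson with mean $N\mu(s,B)/4$, where $\mu(s,B)=\sum_{a\in B}\mu(s,a)$. The counts at distinct states of one layer are independent.

For $w\in\mathbb R^d$, define
$$M_w(s)=\max_a\langle w,\phi(s,a)\rangle,\qquad B_t=B_{w,t}(s)=\{a:\langle w,\phi(s,a)\rangle\ge M_w(s)-t\},$$
and
$$G_w(s):=\max_a\big[\langle w,\phi(s,a)\rangle-c(s,a)\big]=M_w(s)-\int_0^1\mathbb 1[\mu(s,B_t)=0]\,dt.$$
Both expressions for $G_w(s)$ equal $M_w(s)-\min\{1,t^*\}$, where $t^*$ is the least $t$ for which $B_t$ contains a supported action ($\infty$ if there is none).

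Obtain $\hat G_w$ by replacing the integrand with $\mathbb 1[n(s,B_t)=0]$ at heavy states and with $u(n(s,B_t))$ at light states.

Let $\mathcal N$ be a $\tau$-net of the ball $\|w\|\le1/\tau$, with $\log|\mathcal N|=\tilde O(1)$. Set
$$\delta_h=\frac{4C|\mathcal S_h|}{NT},\qquad\delta=\sum_h\delta_h\le\frac{120\,CS}{N\log N}.$$
We may assume $\delta\le H$, since otherwise the theorem is trivial. Among the tracked pairs that satisfy
$$\langle w,v_h\rangle\le\hat P_{v_{h-1}}\hat G_w+\delta_h+2\tau\qquad\text{for all }w\in\mathcal N\text{ and }h\ge1,\tag{4}$$
the algorithm selects a pair $(\hat\pi,v)$ maximizing
$$\hat J(v)=\sum_hv_h^\top\Lambda_h^{-1}\hat{\mathbb E}[x_h\tilde r(z_h)],$$
and returns $\hat\pi$. If there is no such pair, it returns any policy.

**Step 1: concentration.** Condition on the set of heavy states. Let $\bar G_w$ equal $\hat G_w$ at heavy states, and the mean of $\hat G_w$ over the counting batch at light states. Write $\bar G_w(s)=M_w(s)-\int_0^1f_t(s)\,dt$.

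By Lemma 5, $f_t(s)\in[0,1]$, and $f_t(s)=1$ whenever $\mu(s,B_t)=0$. Hence $\bar G_w\le G_w$. For $w\in\mathcal N$, both $\hat G_w$ and $\bar G_w$ are bounded by $2/\tau$.

Let $\nu(s)$ be the probability that an episode reaches $s$. With probability at least $1-1/N$, all light states have $\nu(s)\le\log(SN)/K$. Then $\sum_{s\text{ light}}\nu(s)^2=\tilde O(N^{-1/2})$ in each layer.

The vector $\mathbb E_b[x_{h-1}(\hat G_w-\bar G_w)(s_h)]$ is a sum over light states of independent centered terms, each of norm at most $2\nu(s)/\tau$. By Hoeffding's inequality and a union bound over $\mathcal N$, its norm is $\tilde O(N^{-1/4}/\tau)$ with high probability. Lemma 3 now gives
$$|\hat P_{v'}\hat G_w-P_{v'}\bar G_w|\le\tau^2\qquad\text{for all }v'\in\mathcal V_{h-1},\ w\in\mathcal N.\tag{5}$$

**Step 2: the features of $\pi^\dagger$ are feasible.** Fix $w\in\mathcal N$, and write $p_t=\pi^\dagger(B_t|s)$. Then
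$$M_w(s)-\langle w,\phi(s,\pi^\dagger)\rangle=\int_0^\infty(1-p_t)\,dt\ge\int_0^1(1-p_t)\,dt.$$
For $f,p\in[0,1]$ we have $f-(1-p)\le fp$. Also $d^{\pi^\dagger}(s)\,p_t\le C\mu(s,B_t)$. Therefore
$$d^{\pi^\dagger}(s)\big[\langle w,\phi(s,\pi^\dagger)\rangle-\bar G_w(s)\big]\le C\int_0^1\mu(s,B_t)f_t(s)\,dt.$$

At a light state, the integrand is at most $4/(NT)$ by Lemma 5. For heavy states, note that there are at most $SA|\mathcal N|$ sets $\{s\}\times B_{w,t}(s)$. With high probability, every such set with count zero has mass $\tilde O(1/N)$. Each layer has at most $K$ heavy states, so together they contribute $\tilde O(K/N)\le\tau$.

Summing over $s\in\mathcal S_h$ gives
$$\langle w,v_h^{\pi^\dagger}\rangle\le P_{v_{h-1}^{\pi^\dagger}}\bar G_w+\delta_h+\tau.$$
By (5) and Lemma 4(ii), a tracked pair with features $v^{\pi^\dagger}$ satisfies (4).

Let $\tilde\theta_h$ be the parameters of $\tilde r$. For every tracked pair,
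$$\hat J(v)-\sum_h\langle v_h,\tilde\theta_h\rangle=-\lambda\sum_hv_h^\top\Lambda_h^{-1}\tilde\theta_h,$$
which is at most $H\sqrt{C\lambda d}\le\tau$ in absolute value. Lemma 4(i) and the choice of $\hat\pi$ then give
$$V_{\tilde r}^{\hat\pi}\ge V_{\tilde r}^{\pi^\dagger}-\tilde O(\tau).\tag{6}$$

**Step 3: a nearly surviving policy has nearly the same features as $\hat\pi$.** Let $\rho_h$ be the law of $s_h$ under $\hat\pi$. In (4), use (5) to replace $\hat P\hat G_w$ by $P\bar G_w$. Then use (3) and Lemma 4(i) to replace $v$ by $v^{\hat\pi}$, which costs $\tilde O(\tau^2/\tau)$. Since $\bar G_w\le G_w$,
$$\langle w,v_h^{\hat\pi}\rangle-\mathbb E_{\rho_h}G_w\le\delta_h+\tilde O(\tau).$$
The left side is $2$-Lipschitz in $w$, so the bound extends from $\mathcal N$ to all $\|w\|\le1/\tau$.

By the definition of $G_w$, the left side is the minimum, over decision rules $\pi'_h$ on layer $h$, of
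$$\big\langle w,\ v_h^{\hat\pi}-\mathbb E_{\rho_h}\phi(s,\pi'_h)\big\rangle+\mathbb E_{\rho_h}c(s,\pi'_h).$$
This expression is affine in each of $w$ and $\pi_h'$, and both range over compact convex sets. By the minimax theorem, some $\pi'_h$ satisfies
$$\tau^{-1}\big\|v_h^{\hat\pi}-\mathbb E_{\rho_h}\phi(s,\pi'_h)\big\|+\mathbb E_{\rho_h}c(s,\pi'_h)\le\delta_h+\tilde O(\tau).$$

Let $\pi'=(\pi'_1,\dots,\pi'_H)$. Since $\delta_h\le H$, Lemma 2 applied to the vectors $v^{\hat\pi}$ and the policy $\pi'$ gives $\|v_h^{\hat\pi}-v_h^{\pi'}\|_h=\tilde O(\tau)$. The values of $\hat\pi$ and $\pi'$ thus differ by $\tilde O(\tau)$ under both $r$ and $\tilde r$. By (3),
$$V_c^{\pi'}=\sum_hP_{v_{h-1}^{\pi'}}c(\cdot,\pi')\le\sum_h\mathbb E_{\rho_h}c(s,\pi'_h)+\tilde O(\tau)\le\delta+\tilde O(\tau).$$

Together with (6), this shows that $\pi'\in\Pi^\dagger(\delta+\tilde O(\tau))$. Definition 1 bounds the regret of $\pi'$ by $\epsilon+L\delta+L\cdot\tilde O(\tau)$. The regret of $\hat\pi$ is larger by at most $\tilde O(\tau)$. $\square$

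### C.5 Proof of Theorem 4

**Part (a).** Add an action *stop*, which leads to a chain of new states with zero reward. Give all new pairs the feature $e_{d+1}$. The result is a linear MDP of dimension $d+1$. In it, the logger is an ordinary policy with concentrability coefficient $1$.

Select any tracked pair with $\|v_h-\hat{\mathbb E}x_h\|\le\tau$ for all $h$. By Lemma 4(ii) and Hoeffding's inequality, one exists with high probability. By Lemma 4(i), its policy has true value at least $\sum_z\mu(z)r(z)-\tilde O(\tau)$.

Replace *stop* by any real action. This does not decrease the probability of visiting any original pair, so it does not decrease the value, as $r\ge0$. The second inequality of part (a) follows from $\mu\ge d^{\pi^\dagger}/C$.

**Part (b).** We construct a small class of certificates for lower bounds on the return.

Let $\mathcal R$ be a set of $\exp(\tilde O(1))$ nonnegative linear rewards that approximates every such reward within $\tau$ in the sup norm. Let $\mathcal F$ consist of the functions $F$ on pairs with these properties:

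- $F$ takes values in $\tau\mathbb Z\cap[0,H]$ and vanishes on layer $H$.
- For each $h<H$ and $t\in\tau\mathbb Z\cap[0,H]$, the pairs of layer $h$ with $F(z)\ge t$ are exactly those whose features lie in some subspace.

Each subspace may be taken to be spanned by at most $d$ features. Hence $\log|\mathcal F|=\tilde O(1/\tau)$.

Call $(f,F)\in\mathcal R\times\mathcal F$ *consistent* if
$$F(z)\le f(z')+F(z')+2\tau\tag{7}$$
for all consecutive recorded pairs $z,z'$ in the dataset. Let $\theta_h^f$ be the parameters of $f$. The algorithm returns the policy of a tracked pair maximizing
$$\min_{(f,F)\text{ consistent}}\Big[\sum_h\langle v_h,\theta_h^f\rangle-F(z_0)\Big].\tag{8}$$

*The true reward has a certificate.* Let $Y(s)$ be the least true return of a continuation from $s$ through step $H$ that the logger can produce, with $Y(s)=\infty$ if there is none. For $z$ in a layer below $H$, let
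$$F^*(z)=\min\Big\{H,\ \min_{s':P(s'|z)>0}Y(s')\Big\},$$
and let $F^*=0$ on layer $H$. Then $F^*(z)\le r(z')+F^*(z')$ for any consecutive recorded pairs. Trajectory length bias gives $F^*(z_0)\ge V^*-\epsilon$.

For $t\le H$, we have $F^*(z)\ge t$ exactly when $z$ has probability zero of reaching a next state with $Y<t$. This is the linear condition
$$\Big\langle\phi(z),\sum_{s':Y(s')<t}\psi(s')\Big\rangle=0,$$
where the sum is over the next layer. Rounding $F^*$ down to $\tau\mathbb Z$ therefore gives some $F\in\mathcal F$ with $F(z_0)\ge V^*-\epsilon-\tau$. If $f\in\mathcal R$ approximates $r$, then $(f,F)$ is consistent.

*Every consistent certificate is valid for $\pi^\dagger$.* By a union bound, with high probability each consistent $(f,F)$ violates (7) in a fresh episode with probability $\tilde O(1/(\tau N))$.

Consider consecutive pairs $z$ and $z'=(s',a')$. Apply Assumption 2 at both pairs, and use $\mu(z')=\nu(s')b(a'|s')$. The likelihood ratio of $(z,z')$ between $\pi^\dagger$ and the logger satisfies
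$$\frac{d^{\pi^\dagger}(z)}{\mu(z)}\cdot\frac{\pi^\dagger(a'|s')}{b(a'|s')}\le C^2\,\frac{\nu(s')}{d^{\pi^\dagger}(s')}.$$
Its mean under $\pi^\dagger$ is thus at most $C^2$. By the Cauchy–Schwarz inequality, an event about two consecutive steps that has probability $p$ under the logger has probability at most $C\sqrt p$ under $\pi^\dagger$.

A trajectory of $\pi^\dagger$ therefore satisfies (7) at every step, except with probability $\tilde O((\tau N)^{-1/2})\le\tau$. Summing (7) along the trajectory, and using $F\le H$ and $f\ge0$ on the exceptional event, gives
$$F(z_0)\le V_f^{\pi^\dagger}+3H\tau.$$

*Conclusion.* By Lemma 4(ii), the maximum of (8) is at least $-3H\tau$. Evaluate (8) at the certificate of the true reward and apply Lemma 4(i). This gives $V_r^{\hat\pi}\ge V^*-\epsilon-\tilde O(\tau)$. $\square$

### C.6 Proof of Theorem 1

For the lower bound, extend the instances of Theorem 2(a) to the given $d,H,A$. Pad the features with zeros, add unlogged copies of action $0$, and continue the alive and dead states through the extra layers. This adds fewer than $2H$ states and preserves concentrability and length bias. Since $\alpha<10^{-5}$, regret at most $\alpha$ requires
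$$N\ge\big(10^{-5}-o(1)\big)\frac{CLS}{\alpha\log S}.$$

For the upper bound, take $N=\lfloor200\,CLS/(\alpha\log S)\rfloor$ in Theorem 3. Then $\log N=(1+o(1))\log S$, and the $\tilde O$ term tends to zero. The expected regret is at most $(0.6+o(1))\alpha$, which is below $\alpha$ for large $S$. $\square$
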